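# How Many Customer Types Can Choices Reveal? The Identifiability Threshold of Mallows Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Mallows models, and of their top-$k$ variants, describe populations with several types of customers. A seller, however, sees only the item that each customer picks from an assortment. We ask how many types such data can identify, and show that the answer is five. Our contributions are: (1) a proof that choice probabilities identify mixtures of at most five Mallows models with any common decay parameter, and with unknown and unequal decay parameters once there are 20 items; (2) for every decay parameter and every $n\ge4$, two mixtures of six models on $n$ items that share no center and agree on every assortment; and (3) the same threshold for top-$k$ lists with $k\geq 4$, for all but finitely many values of the tie parameter, when the no-purchase option lies outside the centers. If the centers are full rankings that may place the no-purchase option anywhere, the threshold drops to two.

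## 1 Introduction

In the Mallows model [Mallows, 1957], a customer's ranking is a noisy copy of a central ranking. Offered an *assortment*, she takes the item that she ranks highest. A market with several customer types is modeled by a mixture with one center per type [Désir et al., 2021].

Haddadan and Ahmadian [2025] developed this choice model for customers who rank only their $k$ favorite items. They studied how to learn a single center from choices, and named the learning of mixtures as an open direction. Any such algorithm depends on a prior question: *for how many types do the choice probabilities determine the mixture at all?*

Two known facts suggest opposite answers. If whole rankings are observed, a mixture with a known common decay parameter is identifiable however many types it has. If only choices are observed and there is no noise, two types are already too many, because the uniform mixtures of $\{abcd,badc\}$ and of $\{abdc,bacd\}$ make the same choices [Fishburn, 1998].

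We show that any positive amount of Mallows noise, short of uniformity, raises the number of identifiable types from one to exactly five. Adding items does not raise it further.

### 1.1 Related Work

**Choice modeling.** Block and Marschak [1960] and Falmagne [1978] showed that choice probabilities are equivalent to the prefix probabilities of Section 2. Turansick [2022] characterized the distributions over rankings that choices identify. Chambers and Turansick [2025] showed that at most $(n-2)2^{n-1}+2$ deterministic rankings can have linearly independent choice functions. This dimension count implies that Mallows mixtures with sufficiently many types are not identifiable, but it does not locate the threshold. Feng and Tang [2022] showed that the non-uniqueness of the ranking distribution makes the fitting heuristic of Désir et al. inconsistent. For mixtures of two logit models, identifiability from small assortments was studied by Chierichetti, Kumar and Tomkins [2018] and by Zhao and Xia [2019].

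**Mallows model.** Mixtures have been learned from rankings by Awasthi et al. [2014], Chierichetti et al. [2015], and Liu and Moitra [2018]. With a common decay parameter, identifiability from rankings follows from a determinant formula of Zagier [1992]. The top-$k$ model is due to Chierichetti et al. [2018], and its weighted version to Haddadan and Ahmadian [2025]. We know of no earlier identifiability threshold for Mallows mixtures observed through choices.

We borrow two ideas. Awasthi et al. exploited the product form of the distribution of the first few items of a Mallows ranking. Liu and Moitra separated components by test functions built on pairs of items, as we do in Theorem 3.7.

### 1.2 Summary of Contributions

1. *Five types.* The choice probabilities of any ten Mallows models with distinct centers and a common decay parameter are linearly independent. Hence five types are identifiable (Theorem 3.1). For $n\ge20$, the decay parameters may be unknown and unequal (Theorem 3.7).
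2. *Six types.* We give two explicit populations of six types that no choice experiment can distinguish. The construction applies to every generalized top-$k$ model with four consecutive equal weights (Theorem 4.1).
3. *Top-$k$ lists and the no-purchase option.* The threshold remains five for top-$k$ centers that omit the no-purchase option, apart from finitely many values of the tie parameter (Theorem 5.1). It is two for full rankings that include this option (Theorem 5.2).

## 2 Preliminaries and Definitions

Let $N$ be a set of $n$ items. A top-$k$ list $\tau$ orders $k$ items and leaves the others tied below them. Label the items so that the center is $1\succ\dots\succ k$. For $a\le k$, let $I_a(\tau)$ count the items $b>a$ with $b\succ_\tau a$. Let $P_a(\tau)$ count the items $b>a$ such that $a$ and $b$ are both unlisted. Let $\ell(\tau)$ be the number of center items missing from $\tau$.

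**Generalized top-$k$ Mallows model.** For a decay parameter $\beta>0$, a tie parameter $p>0$ and weights $w_0,\dots,w_k\geq 0$, the TopKGMM is

$$\mathbb P[\tau]\propto\exp\Big(-\beta\Big[w_0\,p\tbinom{\ell(\tau)}2+\sum_{a\le k}w_a\big(I_a(\tau)+pP_a(\tau)\big)\Big]\Big).$$

Unit weights give the TopKMM. Unit weights with $k=n$ give the classic Mallows model. We write $q=e^{-\beta}\in(0,1)$.

Our $P_a$ follows Definition 2.1 and the profile algorithm of Haddadan and Ahmadian. One may instead count only pairs of center items. Only parts (b) and (c) of Theorem 5.1 depend on this convention.

**Choices.** Complete $\tau$ to a ranking by ordering the unlisted items uniformly at random. For $i\in A\subseteq N$, let $\mathcal C(i,A)$ be the probability that $i$ comes first among the items of $A$. Under *forced choice*, we observe $\mathcal C(\cdot,A)$ for all $A$. Under *free choice*, $N$ contains a no-purchase option $\varnothing$, and we observe $\mathcal C(\cdot,A)$ for all $A\ni\varnothing$.

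**Definition 2.1.** A family of models is *$m$-identifiable* if any two mixtures of at most $m$ of its members that have the same observed choice probabilities have the same components and proportions.

**Prefix probabilities.** For $i\notin S$, let $B(S,i)$ be the probability that $S$ is exactly the set of items ranked above $i$. By Möbius inversion,

$$\mathcal C(i,A)=\sum_{S\subseteq N\setminus A}B(S,i),\qquad B(S,i)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathcal C(i,N\setminus S').$$

So forced choice reveals exactly the numbers $B(S,i)$, and free choice reveals exactly those with $\varnothing\notin S$.

For a full ranking $\sigma$, let $\sigma_a\in\{0,\dots,n-1\}$ be the position of $a$. Define

$$\sigma_a^i=\sigma_a+\mathbb 1(\sigma_a>\sigma_i),\qquad y_a=q^{\sigma_a},\qquad y_a^i=q^{\sigma_a^i}.$$

The superscript $i$ is an index. The numbers $\sigma_a^i$ for $a\ne i$, together with $\sigma_i$ and $\sigma_i+1$, are exactly $0,1,\dots,n$.

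Let $R=N\setminus(S\cup\{i\})$. Let $\mathrm{inv}_\sigma(S|i|R)$ count the pairs of items in different parts of the ordered partition $S|i|R$ that $\sigma$ orders the opposite way.

**Lemma 2.2.** In the Mallows model with center $\sigma$, the probability $B_\sigma(S,i)$ is $q^{\mathrm{inv}_\sigma(S|i|R)}$ times a positive factor that depends only on $n$, $q$ and $|S|$. Consequently, for some $\omega_q(s)>0$,

$$B_\sigma(S,i)=\omega_q(|S|)\;y_i\prod_{a\in S}y_a^i .$$

*Proof.* Summing over the internal orders of $S$ and $R$ gives the first claim. With $T=S\cup\{i\}$, there are $\sum_{a\in T}\sigma_a-\binom{|T|}2$ inverted pairs between $T$ and $R$. There are $\sum_{a\in S}\mathbb 1(\sigma_a>\sigma_i)$ between $S$ and $i$. ∎

## 3 Identifying five types from choice data

This section treats the classic Mallows model under forced choice.

**Theorem 3.1 (Five types).** For every $n$ and every $\beta>0$, the choice probabilities of any ten or fewer Mallows models with decay parameter $\beta$ and distinct centers are linearly independent. In particular, these models are 5-identifiable.

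The second claim follows from the first by subtracting two mixtures. To prove the first, we group the centers in a linear dependence by their first item. Lemma 2.2 gives equations that involve only a few groups at a time, and these make small groups very rigid. The proofs are in Appendix A.1.

### 3.1 Relations

For real coefficients $\mu=(\mu_\sigma)$ indexed by rankings, write $\langle F\rangle=\sum_\sigma\mu_\sigma F(\sigma)$. The *size* of $\mu$ is the number of its nonzero coefficients.

**Definition 3.2.** A *relation* is a nonzero $\mu$ with $\sum_\sigma\mu_\sigma B_\sigma(S,i)=0$ for all $(S,i)$.

By Lemma 2.2, an equivalent condition is that

$$\big\langle y_i\,f\big((y_a^i)_{a\ne i}\big)\big\rangle=0\quad\text{for every $i$ and every multilinear polynomial $f$.}\tag{1}$$

For nonempty $T\subseteq N$ we have

$$\sum_{i\in T}y_i\prod_{a\in T\setminus\{i\}}y_a^i=(1+q+\dots+q^{|T|-1})\prod_{a\in T}y_a .\tag{2}$$

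Also, $\prod_{a\in N}y_a$ is constant. So every relation satisfies

$$\big\langle f\big((y_a)_{a\in N}\big)\big\rangle=0\quad\text{for every multilinear polynomial $f$.}\tag{3}$$

We call a nonzero $\mu$ that satisfies (3) a *weak relation*.

**Lemma 3.3.** Every weak relation has size at least six.

### 3.2 Leaders and classes

Fix a relation $\mu$. The *class* $\Sigma_a$ consists of the rankings in its support that begin with $a$. We call $a$ a *leader* if $\Sigma_a\neq\emptyset$, and we let $r$ be the number of leaders. An item *moves* in a class if its position is not constant there. We write $\langle\cdot\rangle_a$ for the sum restricted to $\Sigma_a$.

Let $z_j=1/(1-q^j)$ for $j\ge1$. For an item $x$ that is not first, put

$$u_x=z_{\sigma_x},\qquad v_x=z_{\sigma_x+1},\qquad h_x=u_x-v_x,\qquad u_x^i=z_{\sigma_x^i}.$$

Since $z_j-z_{j+1}=(1-q)q^jz_jz_{j+1}$, each of $u_x,v_x,h_x$ is positive and strictly decreasing in $\sigma_x$.

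**Lemma 3.4 (Class equations).** For $i\in A\subseteq N$,

$$\sum_{a\in A}\Big\langle\prod_{x\in A\setminus\{a\}}u_x\Big\rangle_a=0,\tag{4}$$

$$\Big\langle\prod_{x\in A\setminus\{i\}}v_x\Big\rangle_i+\sum_{a\in A\setminus\{i\}}\Big\langle h_i\prod_{x\in A\setminus\{a,i\}}u_x^i\Big\rangle_a=0.\tag{5}$$

For $|A|\le2$, these equations say that for all items $a\ne b$,

$$\langle1\rangle_a=0,\qquad\langle u_b\rangle_a=-\langle u_a\rangle_b,\qquad\langle v_b\rangle_a=-\langle h_a\rangle_b.\tag{6}$$

In particular, each leader's class has at least two rankings. In a class of size two, the coefficients are opposite.

**Lemma 3.5 (Non-leaders).** Let $a\neq b$ be leaders and let $d$ be a non-leader.

(a) If $d$ takes at most three positions in $\Sigma_a$, then $\langle F(\sigma_d)\rangle_a=0$ for every function $F$. In particular, $d$ does not move in a class of size at most three.

(b) If $d$ has a single position throughout $\Sigma_a\cup\Sigma_b$, then $\langle h_b\,\mathbb 1(d\succ b)\rangle_a=0$.

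For distinct positions $j,l\ge1$, define

$$\lambda(j,l)=\frac{z_j-z_l}{z_{j+1}-z_{l+1}}-1=\phi_j\phi_l-1,\qquad\text{where }\ \phi_j=\frac{\sinh((j+1)\beta/2)}{\sinh(j\beta/2)}.$$

We have $\phi_j=\cosh(\beta/2)+\sinh(\beta/2)\coth(j\beta/2)$, so $\phi_j$ is strictly decreasing and strictly convex in $j$. Also $\phi_j>(j+1)/j$, because $\sinh(x)/x$ is increasing. Hence $\lambda$ is strictly decreasing in each argument, and for every $\beta>0$,

$$\lambda(1,l)>1,\qquad\lambda(2,3)>1,\qquad\lambda(1,4)>\tfrac32,\qquad\lambda(3,4)>\tfrac23.\tag{7}$$

**Lemma 3.6 (Classes of size two).** Suppose that $|\Sigma_a|=2$ and that $b$ moves in $\Sigma_a$ between positions $j$ and $l$. Then $b$ is a leader, $\langle u_a\rangle_b\ne0$, and $\langle h_b\rangle_a=\lambda(j,l)\langle v_b\rangle_a\ne0$. Moreover:

(a) A non-leader that does not move in $\Sigma_b$ has the same position in $\Sigma_a$ and $\Sigma_b$, and this position exceeds $j$ and $l$.

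(b) If also $|\Sigma_b|=2$, then $a$ moves in $\Sigma_b$ between positions $j',l'$ with $\lambda(j,l)\lambda(j',l')=1$. All four positions are at most $r-1$, and $r\ge5$.

A relation of size at most ten has at most five leaders. We prove Theorem 3.1 by excluding each possible number of leaders.

### 3.3 Unknown decay parameters

**Theorem 3.7.** For $n\ge20$, the family of all Mallows models, with arbitrary centers and arbitrary decay parameters $\beta>0$, is 5-identifiable under forced choice.

The proof builds a linear combination of prefix probabilities that cancels every component except those with the smallest decay parameter. Theorem 3.1 ensures that these do not cancel as well.

## 4 Indistinguishable mixtures of six types

**Theorem 4.1 (Six types).** Fix $n\ge k\ge4$, $\beta$, $p$, and weights in which four consecutive entries among $w_1,\dots,w_k$ are equal and positive. There are two mixtures of six TopKGMMs with these parameters that have no center in common and have the same $\mathcal C(i,A)$ for all $i\in A\subseteq N$. All twelve centers list the same $k$ items.

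For the Mallows model on four items, the mixtures are as follows. Each center has a proportion proportional to the number in its row.

| Relative proportion | Centers of mixture I | Centers of mixture II |
|---|---|---|
| $1-q^2+q^4$ | $abcd,\ badc$ | $bacd,\ abdc$ |
| $q^2$ | $cdba,\ dcab$ | $cdab,\ dcba$ |
| $q(1-q)^2$ | $bcad,\ adbc$ | $acbd,\ bdac$ |

At $q=1/2$, the proportions are $(13,13,4,4,2,2)/38$. As $q\to0$, only the first row survives, and it is Fishburn's example. Noise makes his two populations distinguishable, and the other two rows cancel the difference exactly.

The next lemma carries the example to larger models. The proofs are in Appendix A.2.

**Lemma 4.2 (Blocks).** Let $J$ be a set of consecutive center items of a TopKGMM, all of weight $w>0$, and let $\sigma$ be their order in the center. Replace each listed item of $J$ by a blank, and call the result the *template* of the list. The distribution of the template does not depend on $\sigma$. Given the template, the blanks are filled by a prefix of a Mallows ranking of $J$ with center $\sigma$ and decay parameter $\beta w$.

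## 5 Top-$k$ lists and the no-purchase option

We now turn to free choice. As in the learning theorem of Haddadan and Ahmadian, we first assume that no center lists $\varnothing$.

**Theorem 5.1 (Top-$k$ lists).** Let $n>k\ge4$. Consider, under free choice, the TopKMMs with common parameters $\beta,p$ whose centers omit $\varnothing$. This family is never 6-identifiable. It is 5-identifiable in each of the following cases:

(a) for all $n,k,\beta,p$, if the centers are restricted to a common set of $k$ items;

(b) for all $n,k,\beta$ and all but finitely many $p$;

(c) for all $k,\beta,p$ and all sufficiently large $n$.

If the centers may rank $\varnothing$ anywhere, the threshold is lower.

**Theorem 5.2 (Ranked no-purchase option).** For $n\ge3$ and $\beta>0$, the Mallows models on $N\ni\varnothing$ with decay parameter $\beta$ are 2-identifiable, but not 3-identifiable, under free choice.

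Both theorems use the following lemma. The proofs are in Appendix A.3.

**Lemma 5.3.** Fix an item $x$. Suppose that $\mu\ne0$ and that $\sum_\sigma\mu_\sigma B_\sigma(S,i)=0$ whenever $x\in S\cup\{i\}$. Then $\mu$ has size at least six.

## 6 Conclusion

Choices identify five Mallows types and, in general, no more. An algorithm that recovers six or more centers from choices therefore needs an assumption on the mixture, however many customers it observes and however it selects assortments.

Our positive results use exact probabilities on all assortments, and we give no sample complexity bound. We leave open whether assortments of bounded size suffice for five types, and whether the exceptional values of $p$ allowed by Theorem 5.1(b) occur.

## A Missing proofs and details

### A.1 Missing proofs from Section 3

**Proof of Lemma 3.3.** Suppose the size is at most five. Since $\langle1\rangle=0$, the support has at least two rankings. So some position $j$ is held by more than one item.

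The polynomial $\prod_{x\ne a}(y_x-q^j)$ is a nonzero constant on rankings with $\sigma_a=j$, and it vanishes on all others. By (3), the coefficients of the rankings with $\sigma_a=j$ sum to zero. Thus exactly two items $a,a'$ hold position $j$. One of them, say $a$, holds it in exactly two rankings, whose coefficients are opposite.

For $b\ne a,a'$, apply (3) to $\prod_{x\ne a,b}(y_x-q^j)$. This vanishes when $a'$ holds position $j$. It is a fixed nonzero multiple of $1/(y_b-q^j)$ when $a$ does. So $b$ has the same position in the two rankings. They agree on every item other than $a'$ and are therefore equal, a contradiction. ∎

**Proof of Lemma 3.4.** Apply (3) to $\prod_{x\notin A}(1-y_x)$. This vanishes unless the first item $a$ lies in $A$. In that case it equals $\prod_{j=1}^{n-1}(1-q^j)\cdot\prod_{x\in A\setminus\{a\}}u_x$, which gives (4).

Next apply (1) to $f=\prod_{x\notin A}(1-y_x^i)$, and put $c_0=z_1\prod_{j=1}^n(1-q^j)$. Again $f$ vanishes unless the first item lies in $A$. If that item is $i$, then $y_if=c_0\prod_{x\in A\setminus\{i\}}v_x$. If it is $a\ne i$, then the identity $y_iu_iv_i=z_1h_i$ gives $y_if=c_0h_i\prod_{x\in A\setminus\{a,i\}}u_x^i$. This proves (5). ∎

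**Proof of Lemma 3.5.** (a) By (6), $\langle1\rangle_a=\langle u_d\rangle_a=\langle v_d\rangle_a=0$. Multiplied by $(1-y)(1-qy)$, the functions $1$, $1/(1-y)$ and $1/(1-qy)$ form a basis of the polynomials of degree at most two. So they span all functions on any three points of $(0,1)$, which gives the first claim. Each position taken by $d$ is then taken at least twice, which gives the second.

(b) Let $j$ be the position of $d$. Equation (5) with $A=\{a,b,d\}$ and $i=b$ gives $z_{j+1}\langle v_a\rangle_b+\langle h_bu_d^b\rangle_a=0$. By (6), this means $\langle h_b(u_d^b-z_{j+1})\rangle_a=0$. Finally, $u_d^b-z_{j+1}=(z_j-z_{j+1})\mathbb 1(d\succ b)$. ∎

**Proof of Lemma 3.6.** The two coefficients in $\Sigma_a$ are opposite. So $\langle u_b\rangle_a$, $\langle v_b\rangle_a$ and $\langle h_b\rangle_a$ are nonzero, and the ratio of the last two is as stated. By (6), $\langle u_a\rangle_b\ne0$. Thus $b$ is a leader and $a$ moves in $\Sigma_b$.

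(a) Let $d$ be such a non-leader, with position $t'$ in $\Sigma_b$. By Lemma 3.5(a), it has a single position $t$ in $\Sigma_a$. Equation (4) for $\{a,b,d\}$, together with (6), gives $(z_t-z_{t'})\langle u_b\rangle_a=0$. So $t=t'$. By Lemma 3.5(b), $h_b\mathbb 1(d\succ b)$ takes the same value on both rankings of $\Sigma_a$. The two values of $h_b$ are positive and distinct, so the indicator vanishes on both.

(b) By (6),

$$\langle h_b\rangle_a=\lambda(j,l)\langle v_b\rangle_a=-\lambda(j,l)\langle h_a\rangle_b=-\lambda(j,l)\lambda(j',l')\langle v_a\rangle_b=\lambda(j,l)\lambda(j',l')\langle h_b\rangle_a .$$

So the product is one. No non-leader moves in either class. By part (a), only leaders precede $b$ in $\Sigma_a$, and only leaders precede $a$ in $\Sigma_b$. Hence all four positions are at most $r-1$. If $r\le4$, both factors would exceed one by (7). ∎

**Proof of Theorem 3.1.** Suppose that $\mu$ is a relation of size at most ten. If it has only one leader, delete that item. By (1), restricted to the remaining items, the result is again a relation. The support contains two distinct rankings, so after repeated deletions we may assume $2\le r\le5$.

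***Case $r=2$.*** Let the leaders be $a,b$, and let $f$ be a multilinear monomial in the variables of the non-leaders. Apply (3) to $(1-y_b)f$, and apply (1) with $i=a$ to $(1-y_b^a)f$. Both polynomials vanish on $\Sigma_b$. On $\Sigma_a$ we have $y_a=1$ and $y_x^a=qy_x$. Therefore

$$\langle(1-y_b)f(y)\rangle_a=\langle(1-qy_b)f(y)\rangle_a=0 .$$

Hence $\langle f\rangle_a=\langle y_bf\rangle_a=0$, so the restriction of $\mu$ to $\Sigma_a$ is a weak relation. The same holds for $\Sigma_b$. By Lemma 3.3, $\mu$ has size at least twelve, a contradiction.

***Case $r=3$.*** Let the leaders be $a,b,c$. In a class of size at most three, only the two other leaders can move, so such a class has size two. Some class, say $\Sigma_a$, is of this kind. It exchanges $b$ and $c$ between positions $j<l$. By Lemma 3.6(b), neither of the other classes has size two. Hence $|\Sigma_b|=|\Sigma_c|=4$.

*Step 1: two non-leaders move in $\Sigma_b$.* In any class, the sum of $v_x$ over all items but the first is constant, and so is the sum of $h_x$. By (6), non-leaders contribute zero to the corresponding brackets. So the contributions of the two other leaders are opposite. Using this fact and (6) alternately,

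$$\langle v_b\rangle_a=-\langle h_a\rangle_b=\langle h_c\rangle_b=-\langle v_b\rangle_c=\langle v_a\rangle_c=-\langle h_c\rangle_a=\langle h_b\rangle_a .$$

Thus $\lambda(j,l)=1$, and (7) forces $j\ge2$ and $l\ge4$. In $\Sigma_a$, position 1 is therefore held by a non-leader $d$, and a second non-leader $d'$ has position less than $l$. By Lemma 3.6(a), both move in $\Sigma_b$.

*Step 2: in $\Sigma_b$, the item $d$ takes four positions, none equal to 1.* The bilinear form $\langle FG\rangle_b$ is nondegenerate on the four-dimensional space of functions on $\Sigma_b$. For any set $T$ of non-leaders, (4) and (5) give

$$\Big\langle\prod_{x\in T}u_x\Big\rangle_b=\Big\langle\prod_{x\in T}v_x\Big\rangle_b=0 .\tag{8}$$

Since $d$ and $d'$ both move, counting dimensions gives

$$\{1,u_{d'}\}^\perp=\operatorname{span}\{1,u_d\},\qquad\{1,v_{d'}\}^\perp=\operatorname{span}\{1,v_d\}.\tag{9}$$

For $T\subseteq\{d'\}$, take (4) for $\{a,b,d\}\cup T$ and subtract $z_1$ times (4) for $\{a,b\}\cup T$. Do the same with (5) for $i=b$. The terms from $\Sigma_a$ cancel, because $u_d=u_d^b=z_1$ there. So $u_a(u_d-z_1)$ lies in the first space of (9), and $v_a(v_d-z_1)$ lies in the second. Hence there are constants $\alpha,\alpha',\kappa,\kappa'$ such that, on $\Sigma_b$,

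$$(u_a-\alpha)(u_d-z_1)=\kappa,\qquad(v_a-\alpha')(v_d-z_1)=\kappa' .$$

Since $v_d<z_1$, the second equation makes $\sigma_a$ a function of $\sigma_d$, either constant or injective. We know that $\langle u_a\rangle_b\ne0$. So the function is injective, and $d$ takes four positions by Lemma 3.5(a). Then $a$ also takes four positions.

If $d$ took position 1, we would have $\kappa=0$. This would give $u_a=\alpha$ on the other three rankings, which is impossible.

*Step 3: there is no room for four such positions.* Let $x$ be any other non-leader. By (8) and (9), both $u_x$ and $u_xu_d$ lie in $\operatorname{span}\{1,u_d\}$. The functions $1,u_d,u_d^2$ are linearly independent, so $u_x$ is constant on $\Sigma_b$. By Lemma 3.6(a), the position of $x$ exceeds $l\ge4$.

These $n-5$ items therefore fill positions $5,\dots,n-1$ in $\Sigma_b$. Only positions $2,3,4$ remain for $d$, contradicting Step 2.

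***Case $r=4$.*** Let the leaders be $a,b,c,d$. At least two classes, say $\Sigma_a$ and $\Sigma_b$, have size two. At least two items move in each. By Lemma 3.6, these are leaders whose classes have size at least three. So they are $c$ and $d$, and $|\Sigma_c|=|\Sigma_d|=3$.

By Lemmas 3.5(a) and 3.6(a), every non-leader has one position throughout the support, and it lies below $c$ and $d$ in $\Sigma_a$. The leaders therefore occupy positions $0,1,2,t$ for a fixed $t\ge3$.

Suppose $t>3$, and apply Lemma 3.5(b) in $\Sigma_c$ to the non-leader at position 3. For each leader, the coefficients of the rankings of $\Sigma_c$ that put it at position $t$ sum to zero. So one leader holds position $t$ in all three rankings. This leaves only two possible rankings, a contradiction. Hence $t=3$.

Let $\lambda$ be the value associated with the move of $c$ in $\Sigma_a$. By (7), $\lambda>1$. By (6),

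$$\langle v_a\rangle_c=-\langle h_c\rangle_a=-\lambda\langle v_c\rangle_a=\lambda\langle h_a\rangle_c\ne0 .$$

So $a$ moves in $\Sigma_c$, and $\psi=h_a-v_a/\lambda$ satisfies $\langle\psi\rangle_c=0$. The function $\psi$ is strictly decreasing in $\sigma_a\in\{1,2,3\}$, because $\lambda(1,2)$ and $\lambda(2,3)$ exceed $1/\lambda$.

The three coefficients in $\Sigma_c$ sum to zero, so one ranking $\sigma^*$ has the opposite sign to the other two. The value $\psi(\sigma^*)$ is then an average, with positive weights, of the other two values. Since $a$ moves, $\sigma^*_a=2$. The same argument gives $\sigma_b^*=2$, a contradiction.

***Case $r=5$.*** All classes have size two. By Lemma 3.6(b), every move is between positions in $\{1,2,3,4\}$, and its value of $\lambda$ is the reciprocal of the value of some move. By (7), all these values exceed $2/3$, while a move involving position 1 has value above $3/2$. So all moves stay within $\{2,3,4\}$.

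Suppose that some class moves three items. Then all three values $\lambda(2,3)>\lambda(2,4)>\lambda(3,4)$ occur, and this set is closed under taking reciprocals. Thus

$$\phi_2\phi_4=2,\qquad(\phi_2\phi_3-1)(\phi_3\phi_4-1)=1 .$$

Together these give $2\phi_3=\phi_2+\phi_4$, contradicting strict convexity. So each class exchanges exactly two leaders.

Join $a$ to $b$ when $b$ moves in $\Sigma_a$. This is an undirected 2-regular graph on five vertices, hence a 5-cycle. Label the leaders by $\mathbb Z_5$, so that $\Sigma_a$ exchanges $a-1$ and $a+1$.

Adjacent classes have reciprocal values of $\lambda$. The cycle is odd, so all these values equal one, and all classes exchange the same two positions. By Lemma 3.6(a), each non-leader has the same position in all classes. So in every $\Sigma_a$, the leaders $a+2$ and $a+3$ occupy the same two remaining positions, in some order. Let $\epsilon_a$ be the position of $a+2$ in $\Sigma_a$.

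Apply (4) to $\{a,a+1,a+3\}$. The class $\Sigma_{a+3}$ contributes zero, since neither $a$ nor $a+1$ moves in it. The item $a+3$ does not move in $\Sigma_a$ or in $\Sigma_{a+1}$. Since $\langle u_{a+1}\rangle_a=-\langle u_a\rangle_{a+1}\ne0$, it has the same position in these two classes. Hence $\epsilon_{a+1}\ne\epsilon_a$ for every $a$. This is a proper 2-coloring of a 5-cycle, a contradiction. ∎

**Proof of Theorem 3.7.** Suppose that the choice probabilities of at most ten distinct models have a linear dependence with nonzero coefficients. Let $q$ be the largest value of $e^{-\beta}$ among them, and suppose that $m$ models have this value. Let $\langle\cdot\rangle$ denote the weighted sum over these $m$ models. By Theorem 3.1, there is an item $i$ for which (1) fails. Below, polynomials in the variables $(Y_a)_{a\ne i}$ are evaluated at $Y_a=y_a^i$.

*Step 1: isolating a center.* We build a set $X\not\ni i$ and a polynomial $f=\prod_{a\in X}(Y_a-\theta_a)$, starting from $X=\emptyset$. We maintain that $\langle y_ifg\rangle\ne0$ for some multilinear $g$ in the variables outside $X$. Call one of the $m$ centers a *survivor* if $f$ does not vanish on it.

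Suppose that two survivors give different values $\theta,\theta'$ to a variable $Y_a$ with $a\notin X$. The factors $Y_a-\theta$ and $Y_a-\theta'$ span all affine functions of $Y_a$. So multiplying $f$ by one of them preserves the invariant, and it removes a survivor.

The process stops with $|X|\le m-1$. At that point, all survivors agree on the variables outside $X$, so $\langle y_if\rangle\ne0$.

*Step 2: cancelling the other decay parameters.* Cut a survivor into $\lfloor n/2\rfloor\ge10$ disjoint pairs of consecutive items. At most $m$ pairs meet $X\cup\{i\}$. So each remaining model, with parameter $q'<q$, can be given its own pair $(a,b)$ outside $X\cup\{i\}$.

Order the pair so that $y_b^i/y_a^i=q$ on the survivors. In the remaining model, the corresponding ratio $\theta$ is a nonzero integer power of $q'$, so $\theta\ne q$. Let $g$ be the product of the linear forms $Y_b-\theta Y_a$ over the remaining models. Then $\langle y_ifg\rangle\ne0$.

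Write $fg=\sum_S\kappa_S\prod_{a\in S}Y_a$, and apply the functional $B\mapsto\sum_S\kappa_SB(S,i)/\omega_q(|S|)$ to the dependence. By Lemma 2.2, the $m$ models contribute $\langle y_ifg\rangle\neq0$. Each remaining model contributes a linear combination of the homogeneous parts of $fg$, evaluated at its own values. Every such part is divisible by the homogeneous polynomial $g$, which vanishes at those values. So the total is nonzero, a contradiction. ∎

### A.2 Missing proofs from Section 4

**Proof of Lemma 4.2.** The template determines $\ell(\tau)$, all $I_a$ and $P_a$ with $a\notin J$, and $\sum_{a\in J}P_a$. It also determines the part of $\sum_{a\in J}I_a$ that comes from pairs with one item outside $J$. None of these depends on $\sigma$.

The rest of the cost is $w$ times the number of pairs in $J$ that $\tau$ orders opposite to $\sigma$. Call this number $D$. Summing the Mallows weights over all completions of the listed sequence of items of $J$ gives $e^{-\beta wD}$, times a factor that depends only on the length of the sequence. This proves the conditional claim.

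By relabeling, the sum of $e^{-\beta wD}$ over all ways to fill the blanks does not depend on $\sigma$. So neither does the distribution of the template. ∎

**Proof of Theorem 4.1.** We first verify the example on four items. Write

$$[\sigma]=\sigma-(ab)\sigma-(cd)\sigma+(ab)(cd)\sigma ,$$

where the transpositions relabel items. The difference of the two mixtures is proportional to

$$\mu=(1-q^2+q^4)\,[abcd]-q^2\,[cdab]-q(1-q)^2\,[acbd].$$

Applying $(ab)$ or $(cd)$ to a partition $S|i|R$ changes the sign of $\sum_\sigma\mu_\sigma B_\sigma(S,i)$. So this sum vanishes if $a,b$ lie in the same part, or if $c,d$ do. Up to the two transpositions, four partitions remain. The table gives $\mathrm{inv}(S|i|R)$ for the four terms of each bracket, whose signs are $+,-,-,+$.

| | $c\vert a\vert bd$ | $ad\vert c\vert b$ | $a\vert c\vert bd$ | $bc\vert a\vert d$ |
|---|---|---|---|---|
| $[abcd]$ | 2, 3, 3, 4 | 3, 4, 2, 3 | 1, 2, 2, 3 | 2, 1, 3, 2 |
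| $[cdab]$ | 1, 2, 2, 3 | 2, 3, 1, 2 | 2, 3, 3, 4 | 3, 2, 4, 3 |
| $[acbd]$ | 1, 2, 3, 5 | 2, 5, 1, 3 | 0, 3, 2, 4 | 2, 0, 4, 3 |

In each row, the signed sum of powers of $q$ in the second column is the negative of that in the first. The same holds for the fourth and third columns. For $\mu$, the first and third columns give

$$q^2(1-q)^2\big[(1-q^2+q^4)-q-(1-q-q^2+q^4)\big]=0,$$

$$q(1-q)^2\big[(1-q^2+q^4)-q^3-(1-q^2-q^3+q^4)\big]=0 .$$

By Lemma 2.2, $\mu$ is a relation.

In general, let $J=\{a,b,c,d\}$ occupy the four center positions of equal weight $w$, and keep the rest of the center fixed. Use the same two mixtures of orders of $J$, with $q=e^{-\beta w}$. By Lemma 4.2, a list can be generated from a template and an independent Mallows ranking $\rho$ of $J$.

If $A\cap J=\emptyset$, the choice from $A$ does not depend on $\rho$. Otherwise, given the template, it depends on $\rho$ only through the first item $i$ of $A$ in $\rho$ and the position $s$ of that item in $\rho$. The pair $(i,s)$ has probability

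$$\sum_{S\subseteq J\setminus A,\ |S|=s}B_\sigma(S,i).$$

The average of this quantity is the same under both mixtures. ∎

### A.3 Missing proofs from Section 5

**Proof of Lemma 5.3.** Suppose the size is at most five. By Lemma 2.2 and (2), every multilinear $f$ in the variables other than that of $x$ satisfies

$$\text{(i)}\ \ \big\langle y_x\,f\big((y_a)_{a\ne x}\big)\big\rangle=0,\qquad\text{(ii)}\ \ \big\langle y_x\,f\big((y_a^x)_{a\ne x}\big)\big\rangle=0 .$$

Taking $f=\prod_{a\ne x}(y_a-q^j)$ in (i) shows that the coefficients of the rankings with $\sigma_x=j$ sum to zero. So $x$ takes at most two positions. If it takes only one, then (i) makes $\mu$ a weak relation, contradicting Lemma 3.3. Let its positions be $j<l$.

Fix $b\ne x$. Let $m_j(t)$ and $m_l(t)$ be the total coefficients of the rankings with $b$ at position $t$ and $x$ at position $j$ or $l$, respectively. For $t<j$ or $t>l$, taking $f=\prod_{a\ne x,b}(y_a-q^t)$ in (i) gives

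$$\frac{q^jm_j(t)}{q^j-q^t}+\frac{q^lm_l(t)}{q^l-q^t}=0 .\tag{10}$$

Next take $f=\prod_{a\ne x,b}(y_a^x-q^{t'})$ in (ii), where $t'=t$ if $t<j$, and $t'=t+1$ if $t>l$. On the support, this vanishes unless $\sigma_b=t$. In that case it is a fixed nonzero multiple of $1/\big((y_x-q^{t'})(qy_x-q^{t'})\big)$. We obtain (10) with its two terms divided by

- $q^{j+1}-q^t$ and $q^{l+1}-q^t$, if $t<j$;
- $q^j-q^{t+1}$ and $q^l-q^{t+1}$, if $t>l$.

The two divisors are distinct, so $m_j(t)=m_l(t)=0$ for all $t\notin[j,l]$.

Finally, take $f$ to be the variable of $b$ in both (i) and (ii). It follows that $\langle y_xy_b\mathbb 1(x\succ b)\rangle=\langle y_xy_b\mathbb 1(b\succ x)\rangle=0$. By the previous step, these equations read

$$\sum_tm_j(t)q^t=0,\qquad\sum_tm_l(t)q^t=0 .$$

One of the two positions of $x$ occurs in exactly two rankings, with opposite coefficients. So $b$ has the same position in these two rankings. This holds for every $b$, a contradiction. ∎

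**Proof of Theorem 5.1.** Theorem 4.1, applied to centers that omit $\varnothing$, shows that the family is not 6-identifiable.

(a) Let $X$ be the common set of items. By Lemma 4.2 with $J=X$, for $S\cup\{i\}\subseteq X$ the prefix probability equals the Mallows probability $B_\sigma(S,i)$ on $X$, times the probability that the template begins with $|S|+1$ blanks. The second factor is positive and does not depend on $\sigma$. Free choice reveals these prefix probabilities, so Theorem 3.1 applies.

(b) If $n=k+1$, we are in case (a). So let $n\ge k+2$. A list that misses $\ell$ center items has

$$\tbinom\ell2+\sum_aP_a=2\tbinom\ell2+\ell(n-k-\ell)=\ell(n-k-1).$$

Its weight is therefore $q^{\sum_aI_a}\,\xi^\ell$, where $\xi=q^{p(n-k-1)}$. The normalizing constant is the same for all centers.

Fix at most ten centers. Form the matrix of their probabilities $B(S,i)$, over all $(S,i)$ with $|S|<k$ and $\varnothing\notin S\cup\{i\}$. We claim that its columns, one per center, are linearly independent at $\xi=0$.

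At $\xi=0$, each list is a Mallows ranking of the item set $X$ of its center. So $B(S,i)=0$ unless $S\cup\{i\}\subseteq X$. Suppose there is a dependence $\mu$, and group the centers in its support by their item sets. By Theorem 3.1, there are at least two groups.

The entries $(X\setminus\{i\},i)$ involve only the group of $X$. They give $\sum_\sigma\mu_\sigma q^{-\sigma_i}=0$ for all $i\in X$, where the sum is over this group. The vectors $(q^{-\sigma_i})_{i\in X}$ are distinct points of a sphere, and they lie in a hyperplane that avoids the origin. Any three of them are therefore linearly independent. So each group has at least four centers, and there are exactly two groups.

Each of the two item sets contains an item $x$ that the other lacks. The entries with $x\in S\cup\{i\}$ involve only one group. By Lemma 5.3, each group has at least six centers, a contradiction. This proves the claim.

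Some maximal minor of the matrix is thus a rational function of $\xi$ that is nonzero at $\xi=0$. It has finitely many zeros. There are finitely many sets of centers, and $p\mapsto\xi$ is injective, which proves (b).

(c) The center has weight one, and there are at most $n^k$ lists. So a list misses a center item with probability at most $n^k\xi$, which tends to zero as $n\to\infty$. Every entry of the matrix is within $n^k\xi$ of its value at $\xi=0$.

At $\xi=0$, the nonzero minor from (b) involves only items of the chosen centers, and its value does not depend on $n$. Up to relabeling, there are finitely many configurations of at most ten lists of length $k$. So all these minors are nonzero once $n$ is large enough. ∎

**Proof of Theorem 5.2.** Reversing the center turns $B(S,i)$ into $B(R,i)$. It turns the condition $\varnothing\notin S$ into the condition of Lemma 5.3 with $x=\varnothing$. So any five or fewer models are linearly independent under free choice, which gives 2-identifiability.

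For three types, first let $N=\{a,b,\varnothing\}$. Give relative proportions $1$, $q(1-q)$, $q^3$ to the centers

$$\varnothing ab,\ \ b\varnothing a,\ \ ba\varnothing\quad\text{in mixture I},\qquad\qquad\varnothing ba,\ \ a\varnothing b,\ \ ab\varnothing\quad\text{in mixture II}.$$

The transposition $(ab)$ exchanges the mixtures. Among partitions with $\varnothing\notin S$, it therefore suffices to check three: the one with $S$ empty and $i=a$, then $a|b|\varnothing$, and then $a|\varnothing|b$. For both mixtures, the weighted sums of $q^{\mathrm{inv}}$ are $q+q^3$, $q^2+q^3$ and $q+q^4$, respectively.

For larger $n$, place $J=\{a,b,\varnothing\}$ in three consecutive positions and argue as in the proof of Theorem 4.1. Every offered set contains $\varnothing$, so only the probabilities $B_\sigma(S,i)$ with $\varnothing\notin S$ arise. ∎
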